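\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{A short proof of consistency and asymptotic normality\\
for moment estimation in paired comparison models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a paired comparison model, merits can be estimated by matching the number of wins of each subject to its expectation.
Wang, Pan and Yan showed that this moment estimator is uniformly consistent and asymptotically normal on a growing Erd\H{o}s--R\'enyi comparison graph,
using the Newton--Kantorovich theorem and an approximate inverse of the Jacobian.
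We derive both results from one elementary inequality, obtained by subtracting two of the moment equations.
Applied at the minimizer of a potential over a cube, it gives existence and consistency together.
Applied again, it gives the linear expansion of the estimator.
No iteration or inverse Jacobian is needed.
For bounded merits, the argument also lowers the comparison probability required for consistency from the order $(\log n/n)^{1/8}$ to $(\log n/n)^{1/3}$.
The Thurstone model and fixed sparse designs are treated as well.
\end{abstract}

\section{Introduction}

Teams, products and journals are often ranked from the outcomes of comparisons made two at a time.
A standard model gives each of the subjects $0,\ldots,n$ a merit $\beta_i$ and postulates that
\begin{equation}\label{model}
\P(i \text{ beats } j)=\mu(\beta_i-\beta_j),\qquad i\ne j,
\end{equation}
for a known distribution function $\mu$ with $\mu(x)+\mu(-x)=1$.
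The logistic distribution gives the model of \citet{BT}, and the normal distribution gives that of \citet{Th}.

Most of the theory for growing $n$ concerns the maximum likelihood estimator (MLE).
In the Bradley--Terry model, uniform consistency and asymptotic normality were proved by \citet{SY99} for complete designs,
by \citet{YYX} for designs in which any two subjects have many common neighbors, and by \citet{HYTC} for sparse Erd\H{o}s--R\'enyi graphs.
\citet{CGZ} and \citet{GSZ} obtained sharper results by leave-one-out arguments.
General graphs were recently treated by \citet{HLX}, using electrical networks and a surrogate likelihood,
and by \citet{YM}, using the spectral gap to shrink the level sets of the error step by step.
For other models with a log-concave likelihood, see \citet{HXC} and \citet{HTX}.

\citet{WPY}, cited below as WPY, studied the moment estimator for a general $\mu$.
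Their consistency proof shows that the Jacobian of the moment equations is invertible, approximates its inverse entry by entry,
bounds its Lipschitz constant, and then applies the Newton--Kantorovich theorem.
Their normality proof needs, in addition, a covariance bound for the error caused by the approximate inverse.

This paper makes three contributions.
First, we prove the consistency theorem of WPY without any of these steps.
The moment equations say that the gradient of a potential vanishes.
We minimize the potential over a small cube and show that the minimizer cannot have one coordinate at the top of its range and another at the bottom.
The minimizer is then a solution, and the side of the cube bounds its error.
Second, we use the same inequality to compare the estimator with an explicit approximate solution, which proves the normality theorem.
Third, we obtain a smaller error bound, uniqueness of the estimator, and a version for fixed designs at no further cost.

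Several ingredients have earlier sources.
Comparing the largest and smallest errors through common neighbors is the idea of \citet{SY99} and \citet{YYX}, whose arguments are the closest to ours.
They use the logistic form of $\mu$ and obtain existence separately from the criterion of \citet{Ford}.
A linear version of the comparison occurs in \citet{SY98} and within the matrix approximation of WPY, and is akin to Dobrushin's contraction estimate for Markov chains.
Optimizing locally and then showing that the constraint is inactive is a standard device; other localization arguments for paired comparisons appear in \citet{Spo} and \citet{HLX}.
Our approximate solution is the leading term of \citet{SY99} and WPY.
Expanding around a one-step approximation is also the strategy of \citet{HLX}, whose step uses the full Laplacian where ours uses its diagonal.
The observation made here is that the two-equation comparison holds for a general $\mu$ and at a constrained minimizer,
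so that it alone gives existence, uniqueness, the rate and the expansion.

Section \ref{sec:model} defines the estimator, and Section \ref{sec:asym} states the results.
Sections \ref{sec:thur} and \ref{sec:fixed} cover the Thurstone model and fixed designs.
Section \ref{sec:disc} is a brief discussion, and Section \ref{sec:app} contains the proofs.

\section{Moment estimation}\label{sec:model}

Subjects $i$ and $j$ are compared $t_{ij}=t_{ji}$ times, and $i$ wins $a_{ij}$ of these comparisons.
Thus $a_{ij}+a_{ji}=t_{ij}$, and we put $t_{ii}=a_{ii}=0$.
The counts $t_{ij}$, $i<j$, are independent $\mathrm{Bin}(T,p_n)$ variables with $T$ fixed; we call them the design.
Given the design, all comparisons are independent, and $i$ beats $j$ with probability $p_{ij}=\mu(\pi^*_{ij})$.
Here $\pi^*_{ij}=\beta^*_i-\beta^*_j$, and the true merit vector $\beta^*$ has $\beta^*_0=0$.
We write $\E^*$ for expectation given the design.

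Let $a_i=\sum_j a_{ij}$ and $t_i=\sum_j t_{ij}$. For $\beta\in\R^{n+1}$, define $H=(H_0,\ldots,H_n)^\top$ by
\[
H_i(\beta)=\sum_{j=0}^n t_{ij}\,\mu(\beta_i-\beta_j)-a_i .
\]
A moment estimator is a solution $\widehat\beta$ of
\begin{equation}\label{eq:moment}
H(\widehat\beta)=0,\qquad \widehat\beta_0=0 .
\end{equation}
Since $\sum_i H_i\equiv0$, the equation with index $0$ follows from the others. We keep it for symmetry.
Adding a constant to all coordinates of $\beta$ leaves $H$ unchanged, so we measure errors by
\[
\osc(x)=\max_i x_i-\min_i x_i .
\]
If $x_0=0$, then $\|x\|_\infty\le\osc(x)$.

\section{Asymptotic properties}\label{sec:asym}

Let $\mu$ be twice continuously differentiable, and let $\epsilon_n,b_{n0},b_{n1},b_{n2}$ be positive numbers.
We consider the following conditions, for all $i\neq j$ and $|s|\le\epsilon_n$:
\begin{subequations}\label{cond}
\begin{gather}
\mu'(\pi^*_{ij}+s)\ge b_{n0},\label{cond-a}\\
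\mu'(\pi^*_{ij}+s)\le b_{n1},\qquad |\mu''(\pi^*_{ij}+s)|\le b_{n2}.\label{cond-b}
\end{gather}
\end{subequations}
WPY assume these bounds at $\beta_i-\beta_j$ whenever $\|\beta-\beta^*\|_\infty\le\epsilon_n$. Varying one coordinate shows that their assumption implies \eqref{cond}.
Since $0\le\mu\le1$, integrating \eqref{cond-a} gives
\begin{equation}\label{eq:range}
b_{n0}\epsilon_n\le\min\{p_{ij},1-p_{ij}\}\le 2p_{ij}(1-p_{ij})\le\tfrac12 .
\end{equation}

\subsection{Consistency}

A subject whose merit is overestimated the most is predicted to do at least as well as it should against every opponent.
The reverse holds for a subject whose merit is underestimated the most.
Each common opponent therefore makes their two moment equations differ by an amount proportional to the whole range of the errors.
There are of order $np_n^2$ common opponents, while the noise in an equation is at most of order $(np_n\log n)^{1/2}$.
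This explains the rate
\[
r_n=\frac{8}{b_{n0}}\sqrt{\frac{T\log n}{np_n^3}} .
\]

\begin{theorem}\label{thm:con}
Suppose that \eqref{cond-a} holds and $r_n\le\epsilon_n$.
With probability $1-O(1/n)$, equation \eqref{eq:moment} has exactly one solution, and
\[
\|\widehat\beta-\beta^*\|_\infty\le\osc(\widehat\beta-\beta^*)\le r_n .
\]
\end{theorem}

\subsection{Asymptotic normality of $\widehat\beta$}

Solving the linearized $i$th equation for $\beta_i$, with all other merits held at their true values, gives $\beta_i^*+z_i$, where
\[
z_i=\frac{a_i-\E^*a_i}{v_{ii}},\qquad v_{ii}=\sum_j t_{ij}\mu'(\pi^*_{ij}),\qquad i=0,\ldots,n .
\]
We shall see that $\beta^*+z$ nearly solves the whole system.
Let $u_{ii}=\sum_j t_{ij}p_{ij}(1-p_{ij})$. For fixed $k$, define
\[
\Sigma=\Big(\frac{\delta_{ij}u_{ii}}{v_{ii}^2}+\frac{u_{00}}{v_{00}^2}\Big)_{i,j=1}^k,\qquad
R_n=\frac{1}{np_n^2}\Big(\frac{b_{n1}\sqrt{\log n}}{b_{n0}^2}+\frac{b_{n2}\log n}{b_{n0}^3}\Big),
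\]
where $\delta_{ij}$ is the Kronecker symbol.
Let $J_n=\max_{i\ne j}\mu'(\pi_{ij}^*)^2/\{p_{ij}(1-p_{ij})\}$ be the largest Fisher information of a single comparison.

\begin{theorem}\label{thm:clt}
Suppose that \eqref{cond} holds and $r_n\le\epsilon_n$. Then:
\begin{enumerate}
\item[(1)] $\max_i|\widehat\beta_i-\beta_i^*-(z_i-z_0)|=O_p(R_n)$.
\item[(2)] $\Sigma^{-1/2}(z_1-z_0,\ldots,z_k-z_0)^\top\xrightarrow{d}N(0,I_k)$.
\item[(3)] If $np_nJ_nR_n^2\to0$, then
\begin{equation}\label{eq:normal}
\Sigma^{-1/2}(\widehat\beta_1-\beta_1^*,\ldots,\widehat\beta_k-\beta_k^*)^\top\xrightarrow{d}N(0,I_k).
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{The theorems of Wang, Pan and Yan}

Put $\rho_n=b_{n1}^2b_{n0}^{-3}p_n^{-2}(\log n/n)^{1/2}$.
Theorem 1 of WPY states that $\widehat\beta$ exists with probability tending to one and that
$\|\widehat\beta-\beta^*\|_\infty=O_p(\rho_n)=o_p(1)$, under the condition
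\begin{equation}\label{eq:A}
b_{n1}^4b_{n2}b_{n0}^{-6}p_n^{-4}=o\big((n/\log n)^{1/2}\big).
\end{equation}
Their Theorem 2 states asymptotic normality with covariance $\Sigma$ under the condition
\begin{equation}\label{eq:B}
b_{n1}^6b_{n2}b_{n0}^{-9}p_n^{-6}=o\big(n^{1/2}/\log n\big).
\end{equation}
The form in which they prove it is Theorem \ref{thm:clt}(2) together with the expansion
\begin{equation}\label{eq:exp}
\widehat\beta_i-\beta_i^*=z_i-z_0+o_p(n^{-1/2}).
\end{equation}
Our rate is at least as good as theirs, because
\begin{equation}\label{eq:compare}
r_n=8\sqrt{Tp_n}\,(b_{n0}/b_{n1})^2\rho_n\le8\sqrt T\rho_n .
\end{equation}

WPY leave implicit that the rate is small and fits inside the neighborhood on which the derivatives are controlled. We write this as
\begin{equation}\label{eq:implicit}
\rho_n\to0,\qquad r_n\le\epsilon_n\ \text{ for all large } n .
\end{equation}
The first relation is what their equality $O_p(\rho_n)=o_p(1)$ says.
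The second is needed in their proof: the Newton--Kantorovich theorem requires its ball to lie in the $\epsilon_n$-neighborhood,
and with the constants in their lemmas that ball has radius larger than $r_n$.

\begin{corollary}\label{cor:WPY}
Suppose that \eqref{cond} holds.
\begin{enumerate}
\item[(1)] Under \eqref{eq:implicit}, $\widehat\beta$ exists and is unique with probability tending to one, and
$\|\widehat\beta-\beta^*\|_\infty=O_p(\rho_n)=o_p(1)$.
\item[(2)] Under \eqref{eq:implicit} and \eqref{eq:B}, the limit in Theorem \ref{thm:clt}(2) holds, and \eqref{eq:exp} holds uniformly in $i$.
The standardized form \eqref{eq:normal} also holds if $\inf_n\epsilon_n>0$ or if $\mu''$ is bounded.
\item[(3)] Suppose that $\epsilon_n$ and $b_{n2}$ are bounded away from zero, or that $b_{n2}\ge\sup_{\R}|\mu''|$.
Then \eqref{eq:A} alone gives the conclusion of (1), and \eqref{eq:B} alone gives all the conclusions of (2).
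\end{enumerate}
\end{corollary}

In both examples of WPY, $b_{n2}$ is a global bound for $|\mu''|$, so part (3) applies.

\begin{remark}
For a general $\mu$, some link between $\epsilon_n$ and the rate is indispensable.
Take a smooth, positive, even density $\mu'$ that equals $1$ on a very short interval around each integer and satisfies $1-\mu(n)\le e^{-n}$.
Let $T=p_n=1$ and $\beta_1^*=n$, and let all other merits be zero.
For small enough $\epsilon_n$, the derivative bounds hold with $b_{n0}=b_{n1}=b_{n2}=1$, and so do \eqref{eq:A} and \eqref{eq:B}.
Yet subject $1$ wins every comparison with probability at least $1-ne^{-n}$, and then \eqref{eq:moment} has no solution.
\end{remark}

\section{Application to the Thurstone model}\label{sec:thur}

Let $\mu$ be the standard normal distribution function, with density $\phi$.
Put $M_n=\osc(\beta^*)$ and $\epsilon_n=1/(1+M_n)$.
Since $(M_n+\epsilon_n)^2/2\le M_n^2/2+1$, condition \eqref{cond} holds with $b_{n0}=\phi(M_n)/e$ and $b_{n1}=b_{n2}=1$.
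Moreover, $J_n$ is bounded by \eqref{eq:landau} below.
Theorems \ref{thm:con} and \ref{thm:clt} thus take the following form.

\begin{corollary}
In the Thurstone model, if $(1+M_n)^2e^{M_n^2}\log n=o(np_n^3)$, then $\widehat\beta$ exists and is unique with probability tending to one, and
\[
\|\widehat\beta-\beta^*\|_\infty=O_p\Big(e^{M_n^2/2}\sqrt{\frac{\log n}{np_n^3}}\Big)=o_p(1).
\]
If $e^{3M_n^2}(\log n)^2=o(np_n^3)$, then \eqref{eq:normal} holds.
\end{corollary}

For bounded merits, the two requirements are $\log n=o(np_n^3)$ and $(\log n)^2=o(np_n^3)$.
Conditions \eqref{eq:A} and \eqref{eq:B} require $\log n=o(np_n^8)$ and $(\log n)^2=o(np_n^{12})$.

\section{Extension to a fixed sparse design}\label{sec:fixed}

Apart from the bound $t_{ij}\le T$, the proofs use only three features of the design: $t_{\min}=\min_it_i$, $t_{\max}=\max_it_i$, and the least number of common neighbors,
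\[
m=\min_{i\ne j}\#\{l:t_{il}>0,\ t_{jl}>0\}.
\]
They therefore cover the designs of \citet{YYX}, for which WPY state a similar result without proof.

\begin{theorem}\label{thm:fixed}
Let the design be nonrandom, with $t_{ij}\le T$ and $\tau_n=m/n>0$.
Theorems \ref{thm:con} and \ref{thm:clt} remain true with
\[
r_n=\frac{3}{b_{n0}\tau_n}\sqrt{\frac{T\log n}{n}},\qquad
R_n=\frac1n\Big(\frac{b_{n1}\sqrt{\log n}}{b_{n0}^2\tau_n^{3/2}}+\frac{b_{n2}\log n}{b_{n0}^3\tau_n^2}\Big),
\]
and with $nJ_nR_n^2\to0$ as the condition in Theorem \ref{thm:clt}(3).
\end{theorem}

\section{Summary and discussion}\label{sec:disc}

The large-sample theory of the moment estimator follows from the monotonicity of two moment equations and a count of common neighbors.
Consistency needs only a lower bound on $\mu'$.
The two lemmas below are deterministic, so they also apply to dependent comparisons whenever $\max_i|a_i-\E^*a_i|$ can be bounded.
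We do not claim that the dependence on $p_n$ is optimal.
For the MLE, the longer arguments cited in the introduction give sharper rates and reach graphs near the connectivity threshold,
where most pairs of subjects have no common neighbor.

\section{Appendix}\label{sec:app}

\subsection{Preliminaries}

We use three classical facts about independent Bernoulli variables $X_1,\ldots,X_N$.
For real weights $w_s$, the inequality of \citet{Hoe} gives
\begin{equation}\label{eq:hoeffding}
\P\Big\{\Big|\sum_s w_s(X_s-\E X_s)\Big|>\Big(\log n\sum_s w_s^2\Big)^{1/2}\Big\}\le\frac{2}{n^2}.
\end{equation}
If $\sum_sX_s$ has mean $\nu$, then by the bound of \citet{Che} it lies in $[\nu/2,3\nu/2]$ with probability at least $1-2e^{-\nu/10}$.
By the Lindeberg theorem, the standardized sum tends in distribution to $N(0,1)$ whenever the variance of the sum tends to infinity.

\subsection{Proof of Theorem \ref{thm:con}}

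Let $D=\{\beta\in\R^{n+1}:\osc(\beta-\beta^*)\le\epsilon_n\}$.
In the two lemmas the data are fixed, \eqref{cond-a} holds, and any two subjects have at least $m\ge1$ common neighbors.

\begin{lemma}\label{lem:key}
Let $\beta,\gamma\in D$. Let $x_i$ be a largest and $x_j$ a smallest coordinate of $x=\beta-\gamma$.
If $H_i(\beta)\le H_j(\beta)$, and in particular if $H(\beta)=0$, then
\[
\osc(\beta-\gamma)\le\frac{2\|H(\gamma)\|_\infty}{b_{n0}m}.
\]
\end{lemma}

\begin{proof}
We may assume $x_i>x_j$. Since $x_j\le x_l\le x_i$ for all $l$, the mean value theorem and \eqref{cond-a} give
\[
H_i(\beta)-H_i(\gamma)\ge b_{n0}\sum_l t_{il}(x_i-x_l),\qquad
H_j(\gamma)-H_j(\beta)\ge b_{n0}\sum_l t_{jl}(x_l-x_j).
\]
Add these inequalities. The left side is at most $H_j(\gamma)-H_i(\gamma)\le2\|H(\gamma)\|_\infty$.
On the right, every term is nonnegative, and each common neighbor $l$ of $i$ and $j$ contributes at least
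$b_{n0}\{(x_i-x_l)+(x_l-x_j)\}=b_{n0}\osc(x)$.
\end{proof}

\begin{lemma}\label{lem:cube}
If $2\|H(\beta^*)\|_\infty/(b_{n0}m)<r\le\epsilon_n$, then \eqref{eq:moment} has exactly one solution, and $\osc(\widehat\beta-\beta^*)<r$.
\end{lemma}

\begin{proof}
The function
\[
L(\beta)=\sum_{i<j}\int_0^{\beta_i-\beta_j}\{t_{ij}\mu(s)-a_{ij}\}\,ds
\]
has gradient $H$, because $\mu(-s)=1-\mu(s)$ and $a_{ji}=t_{ij}-a_{ij}$.
Let $\beta=\beta^*+x$ minimize $L$ subject to $x\in[0,r]^{n+1}$. Note that $\beta\in D$.

Suppose that $x_i=r$ and $x_j=0$ for some $i$ and $j$.
Neither lowering $x_i$ nor raising $x_j$ can decrease $L$, so $H_i(\beta)\le0\le H_j(\beta)$.
Lemma \ref{lem:key} with $\gamma=\beta^*$ then gives $r=\osc(x)<r$, a contradiction.
Hence $\osc(x)<r$.
Adding a suitable constant to all coordinates now moves $x$ into the interior of the cube without changing $L$ or $H$.
Therefore $H(\beta)=0$, and subtracting $\beta_0$ from all coordinates gives $\widehat\beta$.

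For uniqueness, note that $L$ is convex because $\mu$ is nondecreasing, so the solutions of \eqref{eq:moment} form a convex set.
If there were a second solution, there would be one, $\gamma\ne\widehat\beta$, close enough to $\widehat\beta$ to lie in $D$.
Lemma \ref{lem:key} would give $\osc(\widehat\beta-\gamma)=0$, which is impossible as $\gamma_0=\widehat\beta_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:con}]
Let $n\ge3$. By \eqref{eq:range}, $b_{n0}r_n\le1/2$, and so $np_n^3\ge256\log n$.
Each $t_i$ is binomial with mean $nTp_n$.
The number of common neighbors of two subjects is binomial with mean at least $(n-1)p_n^2\ge2np_n^2/3$.
Chernoff's bound and a union bound show that, with probability $1-O(1/n)$,
\begin{equation}\label{eq:design}
\tfrac12nTp_n\le t_{\min}\le t_{\max}\le\tfrac32nTp_n,\qquad m\ge\tfrac13np_n^2 .
\end{equation}
Given the design, $a_i$ is a sum of $t_i$ independent Bernoulli variables.
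By \eqref{eq:hoeffding}, with probability $1-O(1/n)$,
\begin{equation}\label{eq:score}
|H_i(\beta^*)|=|a_i-\E^*a_i|\le\sqrt{t_i\log n},\qquad i=0,\ldots,n .
\end{equation}
On these two events,
\[
\frac{2\|H(\beta^*)\|_\infty}{b_{n0}m}\le\frac{\sqrt{54}}{b_{n0}}\sqrt{\frac{T\log n}{np_n^3}}<r_n ,
\]
and Lemma \ref{lem:cube} applies with $r=r_n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}

Condition on an arbitrary sequence of designs satisfying \eqref{eq:design}.
A limit that holds along every such sequence holds uniformly over these designs, and hence also unconditionally.
Write $\kappa=b_{n1}/b_{n0}$, $\lambda=t_{\max}/t_{\min}$ and $w_{ij}=t_{ij}\mu'(\pi^*_{ij})$.

\begin{proof}[Proof of (1)]
On the event \eqref{eq:score}, we have $\widehat\beta\in D$ by the preceding proof. Since $v_{ii}\ge b_{n0}t_i$, we also have
\begin{equation}\label{eq:z}
\osc(z)\le\frac{2}{b_{n0}}\sqrt{\frac{\log n}{t_{\min}}}\le r_n\le\epsilon_n .
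\end{equation}
Thus $\gamma=\beta^*+z\in D$, and by Lemma \ref{lem:key} it suffices to bound $H(\gamma)$.
As $H_i(\beta^*)=-v_{ii}z_i$ and $v_{ii}=\sum_jw_{ij}$, Taylor's formula gives
\[
H_i(\gamma)=-v_{ii}z_i+\sum_jw_{ij}(z_i-z_j)+g_i=-\sum_jw_{ij}z_j+g_i,
\]
where $|g_i|\le\frac12b_{n2}t_i\osc(z)^2\le2\lambda b_{n2}b_{n0}^{-2}\log n$.

Fix $i$ and put $c_j=w_{ij}/v_{jj}$, so that $0\le c_j\le\kappa t_{ij}/t_j$. Then
\[
\sum_jw_{ij}z_j=\sum_jc_j(a_j-\E^*a_j)=\sum_{j<l}(c_j-c_l)(a_{jl}-\E^*a_{jl}).
\]
This is a weighted sum of independent centered Bernoulli variables, one for each comparison. Its squared weights add up to
\[
\sum_{j<l}t_{jl}(c_j-c_l)^2\le\sum_jt_jc_j^2\le\kappa^2\sum_j\frac{t_{ij}^2}{t_j}\le\kappa^2T\lambda .
\]
By \eqref{eq:hoeffding}, $\max_i|\sum_jw_{ij}z_j|\le\kappa\sqrt{T\lambda\log n}$ with probability $1-O(1/n)$.
When this bound and \eqref{eq:score} both hold, Lemma \ref{lem:key} gives
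\begin{equation}\label{eq:remainder}
\osc(\widehat\beta-\beta^*-z)\le\frac{2}{b_{n0}m}\Big(\kappa\sqrt{T\lambda\log n}+\frac{2\lambda b_{n2}\log n}{b_{n0}^2}\Big).
\end{equation}
The right side is $O(R_n)$ by \eqref{eq:design}. Since $\widehat\beta_0=\beta_0^*=0$, part (1) follows.
\end{proof}

\begin{proof}[Proof of (2)]
By \eqref{eq:range} and $r_n\le\epsilon_n$,
\begin{equation}\label{eq:u}
u_{ii}\ge\tfrac12t_{\min}b_{n0}r_n\ge\sqrt{n\log n}\to\infty .
\end{equation}
Delete the comparisons among the subjects $0,\ldots,k$.
This changes each of their centered scores, and its variance, by at most $kT$, and it makes the $k+1$ scores independent.
By the Lindeberg theorem, $\zeta=\big(u_{ii}^{-1/2}(a_i-\E^*a_i)\big)_{i=0}^k$ therefore tends to $N(0,I_{k+1})$.

Since $z_i=u_{ii}^{1/2}\zeta_i/v_{ii}$, the vector in (2) equals $A_n\zeta$ for a $k\times(k+1)$ matrix $A_n$ that depends only on the design.
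The definition of $\Sigma$ gives $A_nA_n^\top=I_k$.
Such matrices form a compact set, and along any subsequence on which $A_n$ converges, $A_n\zeta$ tends to $N(0,I_k)$.
Hence the whole sequence does.
\end{proof}

\begin{proof}[Proof of (3)]
By the Cauchy--Schwarz inequality, $v_{ii}^2\le t_i\sum_jt_{ij}\mu'(\pi_{ij}^*)^2\le t_iJ_nu_{ii}$.
The smallest eigenvalue of $\Sigma$ is thus at least $\min_iu_{ii}/v_{ii}^2\ge1/(t_{\max}J_n)$.
After multiplication by $\Sigma^{-1/2}$, the remainder in (1) is $O_p(R_n\sqrt{t_{\max}J_n})=o_p(1)$.
Now apply (2).
\end{proof}

\subsection{Proofs of Corollary \ref{cor:WPY} and Theorem \ref{thm:fixed}}

\begin{proof}[Proof of Corollary \ref{cor:WPY}]
Part (1) follows from Theorem \ref{thm:con} and \eqref{eq:compare}.

For (2), recall that $\kappa\ge1$. By \eqref{eq:implicit} and \eqref{eq:B},
\[
\kappa\sqrt n\,R_n=\rho_n+\frac{\kappa\,b_{n2}\log n}{b_{n0}^3p_n^2\sqrt n}
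\le\rho_n+\frac{\kappa^6b_{n2}\log n}{b_{n0}^3p_n^6\sqrt n}\to0 .
\]
Theorem \ref{thm:clt} gives \eqref{eq:exp} and the limit of the leading term. It also gives \eqref{eq:normal} whenever $J_n=O(\kappa^2)$.
By \eqref{eq:range}, $J_n\le2b_{n1}^2/(b_{n0}\epsilon_n)\le\kappa^2/\epsilon_n^2$, which settles the case $\inf_n\epsilon_n>0$.
Suppose instead that $K=\sup|\mu''|$ is finite; it is positive because $\mu$ is not affine.
Taking $h=\mu'(x)/K$ in $0\le\mu(x-h)\le\mu(x)-h\mu'(x)+Kh^2/2$, and using symmetry, we get
\begin{equation}\label{eq:landau}
\mu'(x)^2\le2K\min\{\mu(x),1-\mu(x)\},\qquad\text{so that}\qquad J_n\le4K .
\end{equation}

For (3), note that $b_{n0}$ and $b_{n0}/b_{n2}$ are bounded, by \eqref{eq:range} in the first case and by \eqref{eq:landau} in the second.
In particular, \eqref{eq:B} implies \eqref{eq:A}.
Condition \eqref{eq:A} says that $\rho_n\kappa^2b_{n2}/(b_{n0}p_n^2)\to0$.
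By \eqref{eq:compare}, both $\rho_n$ and $r_n$ are therefore $o(b_{n0}/b_{n2})$, and they tend to zero.
In the first case this is \eqref{eq:implicit}.
In the second case, \eqref{cond} remains true when $(\epsilon_n,b_{n0},b_{n1})$ is replaced by $(b_{n0}/(2b_{n2}),\,b_{n0}/2,\,2b_{n1})$.
This changes the rates only by constant factors, so \eqref{eq:implicit} holds for the new values.
Parts (1) and (2) now apply.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Use $n\tau_n=m\le t_{\min}\le t_{\max}\le nT$ in place of \eqref{eq:design}.
On the event \eqref{eq:score}, we have $2\|H(\beta^*)\|_\infty/(b_{n0}m)\le2r_n/3$, so Lemma \ref{lem:cube} applies with $r=r_n$.
Inequalities \eqref{eq:z} and \eqref{eq:u} hold as written.
Since $\lambda\le T/\tau_n$, the right side of \eqref{eq:remainder} is $O(R_n)$.
Finally, $t_{\max}J_nR_n^2\le TnJ_nR_n^2$. The rest of the proof of Theorem \ref{thm:clt} is unchanged.
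\end{proof}

\end{document}
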